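# Spectral Limits of Soundness for Probabilistic Game Abstractions of Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svoreňová et al. control stochastic linear systems by solving a 2½-player game that records only which transitions have positive probability. Their noise is full-dimensional. We determine how far this assumption can be weakened in terms of the *quiet part* of the system, the quotient of the dynamics that the noise does not reach. We consider finite-memory controllers that read the current cell and implement a winning strategy of the game. If the quiet part is nilpotent, these controllers satisfy the specification almost surely. If its non-zero eigenvalues have modulus greater than 1, and the noise density is bounded and of bounded variation, they do so from almost every certified state. No weaker condition on the quiet part suffices for either conclusion: we construct GR(1) instances in which the game certifies probability 1 and the true probability is 0. The constructions apply to every stabilizable system with bounded noise density and an offending eigenvalue, except that for the eigenvalues ±1 we may append four noisy states. For stabilizable systems with bounded noise density, we also characterize when the winning set of the game is guaranteed to consist of winning states.

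## 1. Introduction

Whether a finite Markov decision process can satisfy an ω-regular specification with probability 1 depends only on the supports of its transitions. Svoreňová, Křetínský, Chmelík, Chatterjee, Černá and Belta [14] apply this principle to systems $x_{t+1}=Ax_t+Bu_t+w_t$. They partition the state space and build a game in which one player chooses inputs and the other chooses the support of the next transition. No probability is ever computed.

In a continuous system, however, an event may have positive probability at every step while these probabilities have a finite sum. The soundness argument in [14, Prop. 3] does not address this possibility. The setting of [14] also requires noise in every direction of the state space, which excludes common models such as a random force acting on a mass.

In this work, we ask which modes the noise must excite for the game to be right. We call the unexcited modes *quiet*. For finite-memory controllers that read the current cell, the answer is as follows.

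| Quiet eigenvalues | A controller certified by the game |
|---|---|
| all zero | wins from every certified state |
| some $\lvert\lambda\rvert>1$, none with $0<\lvert\lambda\rvert\le1$ | wins from almost every certified state, but can lose from some |
| some $0<\lvert\lambda\rvert\le1$ | can lose with probability 1 from a set of positive volume |

The positive statement in the second row assumes a bounded density of bounded variation. The negative statements hold for every stabilizable system with bounded density, except that for $\lambda=\pm1$ we may append four states that record independent noise. This leaves the quiet part unchanged, and we show that some extension is needed. Thus stable quiet modes damage the abstraction more than unstable ones.

The closest earlier work is that of Majumdar, Mallik and Soudjani [11]. They give a nonlinear Markov chain whose almost-sure behavior is not determined by supports, and they obtain soundness by requiring lower bounds on transition probabilities that are uniform over a cell. This approach is extended to parity conditions in [10], and a topological notion of fairness for continuous systems is studied in [12]. The game of [14] has no such lower bounds. For stochastic timed automata, Bertrand et al. [3] reduce the correctness of an abstraction to almost-sure fairness, which holds with one clock and can fail with two. We use the same reduction. Our fairness criterion is a decisiveness argument in the sense of [1, 2], and uses Lévy's zero-one law as in [5]. The first row of the table then follows from a version of Doeblin's condition [8]. The second adapts the method of Lasota and Yorke [9]; see [15] for deterministic expanding piecewise linear maps. One counterexample uses a map of Boshernitzan and Kornfeld [4]. To our knowledge, the spectral classification and the counterexamples that make it sharp are new.

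Sec. 2 fixes notation and Sec. 3 states the problem. Sec. 4 proves the results, Sec. 5 applies them to the double integrator of [14], and Sec. 6 lists what remains open. Two proofs about quiet integrators are in the appendix.

## 2. Notation and preliminaries

A set is *semilinear* if it is a finite Boolean combination of half-spaces. We use the conditional Borel–Cantelli lemma [8]: for a filtration $(\mathcal F_t)$ and events $Z_t\in\mathcal F_{t+1}$, almost surely, infinitely many $Z_t$ occur if and only if $\sum_t\Pr(Z_t\mid\mathcal F_t)=\infty$.

### 2.1 Plants and quiet modes

A *plant* is a system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^N,\ u_t\in\mathbb R^M .$$
The $w_t$ are i.i.d. and have a density $f$ with respect to Lebesgue measure on a linear subspace $V\ne\{0\}$. The density is positive on a polytope $\mathcal W\subset V$ and zero elsewhere. In [14], $V=\mathbb R^N$. The noise is *regular* if $f$ is bounded and $\int|f(w+v)-f(w)|\,dw=O(|v|)$ for $v\in V$. Uniform and truncated Gaussian noise are regular.

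**Definition 1 (Quiet part).** Let $R=V+AV+\dots+A^{N-1}V$. The *quiet part* of the plant is the map induced by $A$ on $\mathbb R^N/R$. Its eigenvalues are called *quiet*. Equivalently, $\lambda$ is quiet if there is a *quiet eigenvector* $c\in\mathbb C^N\setminus\{0\}$ with $c^TA=\lambda c^T$ and $c^TV=0$. If $c$ can be chosen so that also $c^TB=0$, then $\lambda$ is *inert*.

Let $\mathcal C=\sum_{j<N}A^j\operatorname{Im}B$. The plant is *stabilizable* if the map induced by $A$ on $\mathbb R^N/\mathcal C$ has spectral radius below 1.

### 2.2 Games

An *instance* consists of full-dimensional polytopes $\mathcal X\subset\mathbb R^N$ and $\mathcal U\subset\mathbb R^M$, finite partitions of $\mathcal X$ and of its complement into semilinear *cells* $\mathcal X_i$, and an ω-regular property $\varphi$ of cell sequences. A trace that leaves $\mathcal X$ violates $\varphi$. This includes the GR(1) formulas over linear predicates used in [14].

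**Definition 2 (Game, after [14]).** At a cell $\mathcal X_i\subseteq\mathcal X$, two inputs are equivalent if their sets $\mathrm{Post}(\mathcal X_i,u)=A\mathcal X_i+Bu+\mathcal W$ meet the same cells. Player 1 chooses an *action*, which is an equivalence class with non-empty interior. Player 2 chooses a set
$$J=\mathrm{Supp}(x,u)=\{j\mid \Pr(Ax+Bu+w\in\mathcal X_j)>0\},$$
with $x\in\mathcal X_i$ and $u$ in that action. The next cell is drawn uniformly from $J$.

In [14], all lower-dimensional polytopes are treated as empty. We apply this convention only to actions, because other lower-dimensional sets may now carry probability.

Let $\mathcal X_{yes}$ be the union of the cells from which Player 1 wins almost surely. Let $\mathcal X_{init}$ be the set of states from which some measurable strategy $\mathcal X^+\to\mathcal U$ makes the plant satisfy $\varphi$ almost surely.

### 2.3 Controllers

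A *controller* has a finite memory $Q$, an initial value $q_0$, and rules
$$u_t=\kappa(q_t,i_t),\qquad q_{t+1}=\delta(q_t,i_t),$$
where $x_t\in\mathcal X_{i_t}$. For cells in $\mathcal X$, the input $\kappa(q,i)$ must lie in an action, so the controller induces a Player 1 strategy. The controller is *certified at* $x$ if this strategy wins almost surely from the cell of $x$. Pure finite-memory strategies suffice in the game [7], so every state of $\mathcal X_{yes}$ has a certified controller.

**Remark 1.** The proof in [14] allows an arbitrary input from the chosen action at each step. Some restriction is needed even for full-dimensional noise. Take $x_{t+1}=u_t+w_t$ with uniform noise, $\mathcal U=\mathcal W=[0,1]$, and $\mathcal X$ divided into cells $[0,1]$ and $(1,2]$. In the game, the action $(0,1]$ reaches the second cell almost surely. The inputs $u_t=4^{-t-1}$ reach it from the first with probability at most $1/3$.

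## 3. Problem formulation

**Definition 3.** A plant is

- *sound* if, in every instance, every controller satisfies $\varphi$ almost surely from every state at which it is certified;
- *a.e. sound* if the same holds from Lebesgue-almost every such state;
- *set-sound* if $\mathcal X_{yes}\subseteq\mathcal X_{init}$ in every instance.

Soundness implies the other two properties. Set-soundness is the first inclusion of [14, Thm. 2].

**Problem 1.** Find the weakest conditions on the quiet part that guarantee soundness and a.e. soundness, and determine which plants are set-sound.

**Example 1 (Illustrative example, part I).** Let $x=(s,y)$ with $s_{t+1}=u_t+w_t$ and $y_{t+1}=y_t/2$. Take $w_t$ uniform on $[-1,1]$, $\mathcal U=[-\frac12,\frac12]$ and $\mathcal X=[-2,2]\times[-1,1]$. The goal is to reach $\{y\le0\}\cup\{|s|<y\}$. The cells in $\mathcal X$ are these two sets and the two remaining pieces.

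No input leaves $\mathcal X$, and every support contains a goal cell, so $\mathcal X_{yes}=\mathcal X$. Yet from a state outside the goal, every strategy succeeds with probability at most $\sum_{t\ge1}2^{-t}y_0=y_0$.

**Approach overview.** The game is right as long as the state does not concentrate where positive probabilities are tiny. Noise prevents such concentration along $R$, and expansion prevents it along unstable quiet modes when the initial state is random. For the converse, we make a quiet coordinate approach a hyperplane without reaching it, and embed this motion in an arbitrary stabilizable plant.

## 4. Solution

### 4.1 Fairness

Fix a controller certified at $x_0$. The initial state may be random within a cell. We add to the memory the state of a deterministic Muller automaton for $\varphi$. In this subsection the input may also be *dithered*: $u_t=\kappa(q_t,i_t)+\eta_t$, where the $\eta_t$ are i.i.d., independent of everything else, and keep $u_t$ in the same action. In both cases $(x_t,q_t)$ is a time-homogeneous Markov chain.

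The *move* at time $t$ is $(q_t,i_t,\mathrm{Supp}(x_t,u_t))$. A trace is *fair* if every move $(q,i,J)$ that occurs infinitely often is followed infinitely often by each cell $j\in J$.

**Proposition 1.** *Almost surely, the trace stays in $\mathcal X$, and it satisfies $\varphi$ if it is fair.*

*Proof.* Almost surely each cell belongs to the preceding support, so the moves form a play consistent with the induced strategy. Player 2 can reproduce any finite prefix of this play with positive probability. Hence the play stays in $\mathcal X$.

Suppose it is fair, and consider the moves that occur infinitely often. Their pairs $(q,i)$ form a set that is strongly connected by these moves and, by fairness, closed under them. Player 2 can reach this set with positive probability and then use the moves at each pair in rotation. Almost surely, exactly these pairs then recur. Since the strategy is winning, the set is accepting. ∎

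**Proposition 2.** *Let $\nu$ be a finite measure on $\mathcal X$ and $\mathbb T$ an infinite set of times. Suppose that, for Borel sets $Z\subseteq\mathcal X$,*
$$\sup_{t\in\mathbb T}\Pr(x_t\in Z)\to0\quad\text{as }\nu(Z)\to0. \tag{1}$$
*Then the trace is almost surely fair.*

*Proof.* Fix a move $e=(q,i,J)$ and $j\in J$. Let $Z_t$ be the event that $e$ occurs at time $t$ and is followed by $j$. Let $g(x,q')$ be the probability that some $Z_t$ occurs when the chain starts at $(x,q')$. For $t\ge T$,
$$g(x_t,q_t)\le\Pr\Big(\bigcup_{n\ge T}Z_n\ \Big|\ \text{history up to }x_t\Big).$$
By Lévy's zero-one law, $g(x_t,q_t)\to0$ almost surely on the event that only finitely many $Z_t$ occur.

Every occurrence of $e$ is followed by $j$ with positive conditional probability. So from a state with $g=0$, the move $e$ almost surely never occurs. On the event that $e$ recurs, we therefore have $g(x_t,q_t)>0$ for all $t$.

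Let $D_\varepsilon=\{x\in\mathcal X\mid 0<g(x,q')<\varepsilon\text{ for some }q'\}$. Almost every trace that is unfair for $(e,j)$ eventually stays in $D_\varepsilon$. By Fatou's lemma, such traces have probability at most $\sup_{t\in\mathbb T}\Pr(x_t\in D_\varepsilon)$. The sets $D_\varepsilon$ decrease to the empty set as $\varepsilon\to0$, so (1) makes this probability zero. ∎

### 4.2 Sufficient conditions

Let $S=R+A^N\mathbb R^N$. Let $\Phi$ be the finite set of sums $\sum_{k<N}A^kBv_k$ with all $v_k$ in the range of $\kappa$. For $t\ge N$,
$$x_t=A^Nx_{t-N}+\zeta_t+\phi_t,\qquad \zeta_t=\sum_{k<N}A^kw_{t-1-k},\quad\phi_t\in\Phi. \tag{2}$$
So $x_t$ lies in one of finitely many cosets $\phi+S$. We take for $\nu$ the sum of the Lebesgue measures on these cosets, restricted to $\mathcal X$.

**Proposition 3.** *A plant with nilpotent quiet part is sound.*

*Proof.* Here $S=R$. The vector $\zeta_t$ is the image of $N$ noise vectors under a linear surjection $V^N\to R$. It therefore has a density on $R$, the same for all $t$, and it is independent of $x_{t-N}$. By (2),
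$$\Pr(x_t\in Z)\le\sum_{\phi\in\Phi}\Pr(\zeta_t\in Z-\phi-A^Nx_{t-N}).$$
Given $x_{t-N}$, each term integrates this density over a subset of $R$ of volume at most $\nu(Z)$. This gives (1), and Prop. 1 and 2 apply. ∎

**Proposition 4.** *A plant without non-zero inert eigenvalues is set-sound.*

*Proof.* Let $x_0\in\mathcal X_{yes}$. Choose a certified controller whose inputs are interior to their actions, and dither it with $\eta_t$ uniform on a small cube. The effective noise $w_t+B\eta_t$ has a density on $V+\operatorname{Im}B$. The quiet eigenvalues for this subspace are the inert eigenvalues of the plant, so the proof of Prop. 3 gives (1). The dithered controller thus wins almost surely. By Fubini's theorem, it does so for some fixed sequence $(\eta_t)$, which defines a deterministic strategy. ∎

**Proposition 5.** *A plant with regular noise and no quiet eigenvalue with $0<|\lambda|\le1$ is a.e. sound.*

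*Proof.* Up to a null set, a cell is a countable union of balls. It is therefore enough to prove (1) when $x_0$ is uniform on a ball inside a certified cell. Let $d$ denote total variation distance between laws, and put
$$L_t=\sup_{v\in S\setminus\{0\}}\frac{d\big((x_t,q_t),(x_t+v,q_t)\big)}{|v|}.$$
Then $L_0<\infty$. We show that $L_t$ is bounded along an arithmetic progression. Below, $C_n$ denotes constants that may depend on $n$ but not on $t$ or $v$.

The eigenvalues of $A$ on $S/R$ are the non-zero quiet eigenvalues, so they all have modulus greater than 1. Hence there are $C$ and $\theta<1$ such that, for $n\ge N$, every $v\in S$ can be written as
$$v=A^na+\sum_{k<n}A^{n-1-k}\omega_k,$$
with $a\in S$, $\omega_k\in V$, $|a|\le C\theta^n|v|$ and $|\omega_k|\le C_n|v|$.

Compare the actual run from time $t$ with a second run that starts at $(x_t+a,q_t)$ and uses the noise $w_{t+k}+\omega_k$. By regularity, the laws of the data of the two runs are at distance at most $L_t|a|+C_n|v|$. The same then holds for their states after $n$ steps. If the runs see the same cells at steps $0,\dots,n-1$, the second ends at $(x_{t+n}+v,q_{t+n})$. It remains to bound the probability that they see different cells.

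The cells are determined by the signs of affine functions $h_1,\dots,h_p$, with linear parts $\ell_1,\dots,\ell_p$. If the cells first differ at step $k$, the two states at that step differ by
$$v_k=A^ka+\sum_{i<k}A^{k-1-i}\omega_i.$$
So for some $j$ with $\ell_jv_k\ne0$,
$$\Big|\ell_jA^kx_t+\sum_{i<k}\ell_jA^{k-1-i}w_{t+i}-\gamma\Big|\le|\ell_jv_k|. \tag{3}$$
Here $\gamma$ collects the inputs and the constant term of $h_j$. It belongs to a finite set $\Gamma_n$ that depends only on $n$. We bound the probability that (3) holds for some $\gamma\in\Gamma_n$, for each of the at most $np$ pairs $(k,j)$.

Suppose first that the noise sum in (3) is not identically zero. It then has a bounded density and is independent of $x_t$. The probability is at most $C_n|v|$.

Otherwise $\ell_jv_k=\ell a\neq 0$, where $\ell=\ell_jA^k$. Put $\xi=(|a|/\ell a)\,\ell x_t$. Translating $x_t$ by $sa/|a|$ translates $\xi$ by $s$, so $d(\xi,\xi+s)\le L_t|s|$. Thus $\xi$ has a density of total variation at most $2L_t$. Inequality (3) places $\xi$ within $|a|$ of the set $(|a|/\ell a)\Gamma_n$. Since $|\ell a|\le\|\ell\||a|$, the points of this set are separated by some $\delta_n>0$ depending only on $n$. Center disjoint intervals of length $\delta_n$ at these points. On each interval, the density is at most its variation plus its average. For $|a|\le\delta_n/2$, the probability is therefore at most $2|a|(2L_t+1/\delta_n)$.

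We add these bounds for small $v$ and extend to all $v$ by the triangle inequality. This gives
$$L_{t+n}\le(1+4np)\,C\theta^nL_t+C_n .$$
Choose $n$ so that the coefficient is at most $1/2$. Then $L=\sup_mL_{mn}$ is finite.

Finally, let $v$ be independent of $x_t$ and uniform on the ball $B_r$ of radius $r$ in $S$. For positive multiples $t$ of $n$,
$$\Pr(x_t\in Z)\le Lr+\Pr(x_t+v\in Z)\le Lr+\nu(Z)/\mathrm{vol}(B_r).$$
Since $r$ is arbitrary, (1) follows. ∎

### 4.3 Counterexamples

Throughout this subsection the plant is stabilizable and $f$ is bounded. All instances use the GR(1) formula
$$\varphi=\mathbf{GF}\,E\Rightarrow\mathbf{GF}\,P,$$
which requires infinitely many visits to $P$ if there are infinitely many to $E$. We say that the plant *fails on* a set $Y$ if, in some such instance, a controller is certified at every state of $Y$ but satisfies $\varphi$ with probability 0 from each of them. All our controllers use inputs interior to their actions.

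**The specification.** Fix a linear functional $s$ that is non-zero on $V$, and let $\tau$ be half the length of the interval $s(\mathcal W)$. Let $H:\mathbb R^N\to\mathbb R^r$ be linear with $HV=0$. Given a cube $K\subseteq\mathcal X$, a semilinear set $E_0\subseteq\mathbb R^r$ and an affine function $\rho$ that is positive on $E_0$, define
$$E=\{x\in K\mid Hx\in E_0\},\qquad P=\{x\in E\mid \mathrm{dist}(s(x),\tau\mathbb Z)<\rho(Hx)\}. \tag{4}$$
These sets are semilinear. We use partitions in which $K$, $E$ and $P$ are unions of cells.

**Proposition 6.** *(i) A Player 1 strategy wins almost surely if its plays stay in $\mathcal X$ and every support offered in them lies entirely inside or entirely outside $K$.*

*(ii) There is a constant $c_0$ such that $\Pr(z+w\in P)\le c_0\,\rho(Hz)$ if $Hz\in E_0$. Otherwise this probability is zero.*

*Proof.* The map $H$ is constant on $z+\mathcal W$. The variable $s(z+w)$ has a bounded density, which is positive inside an interval of length $2\tau$ and vanishes outside it. This gives (ii).

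For (i), suppose the support of $z+w$ contains a cell of $E$. Then $Hz\in E_0$, and $z+w\in K$ almost surely. The interior of the interval contains a multiple of $\tau$, so the support also contains a cell of $P$. In the game, that cell is drawn with probability at least one over the number of cells. The conditional Borel–Cantelli lemma gives (i). ∎

**Staying in the state space.** We add a grid of predicates so that the cells in $\mathcal X$ have diameter at most 1, and we mark a point $\hat x$ in each cell. Consider any play of the strategy induced by a controller, and let $u_t$ be the controller's input. The next cell meets $\mathrm{Post}(\mathcal X_{i_t},u_t)$. So, within $\mathcal X$, the marked points satisfy
$$|\hat x_{t+1}-A\hat x_t-Bu_t|\le\|A\|+1+\max_{w\in\mathcal W}|w|. \tag{5}$$
Every point of $\mathrm{Post}(\mathcal X_{i_t},u_t)$ obeys the same bound in place of $\hat x_{t+1}$. The bound does not depend on $\mathcal X$, $\mathcal U$ or the partition. If it yields bounds on states and inputs, we can therefore choose $\mathcal X$ and $\mathcal U$ afterwards as large cubes, and induction shows that plays stay in $\mathcal X$. On unreachable pairs $(q,i)$ the controller is arbitrary.

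The equivalence classes of inputs are semilinear. Hence, for a fixed partition, every input outside a finite union of hyperplanes is interior to an action at every cell.

For a quiet eigenvector $c$ we put $Hx=c^Tx$. If its eigenvalue is real, we take $c$ real and $r=1$. Otherwise $r=2$ and we identify $\mathbb R^2$ with $\mathbb C$. In both cases $H$ is onto.

**Proposition 7.** *If the plant has a non-zero inert eigenvalue, there is an instance in which $\mathcal X_{yes}$ contains a non-empty open set from which every strategy satisfies $\varphi$ with probability 0.*

*Proof.* Take the eigenvector with $c^TB=0$. Stabilizability gives $|\lambda|<1$, and $Hx_t=\lambda^tHx_0$ under every strategy. Choose $F$ so that $A+BF$ has spectral radius below 1. In each cell, use an input within distance 1 of $F\hat x$. By (5), plays from the unit ball are uniformly bounded.

Use (4) with $K=\mathcal X$, $E_0=\{\operatorname{Re}y>0\}$ and $\rho(y)=\operatorname{Re}y$. By Prop. 6(i), the controller is certified on the unit ball. By Prop. 6(ii), every strategy has $\Pr(x_t\in P)=O(|\lambda|^t)$, so $P$ is almost surely visited finitely often. The powers of $\lambda/|\lambda|$ return arbitrarily close to 1. So if $\operatorname{Re}Hx_0>0$, every trace that stays in $\mathcal X$ visits $E$ infinitely often. ∎

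**Driving a quiet coordinate.** A *driver* with period $k$ is a finite-state machine that reads, at every step, the signs of finitely many affine functions of $x_t$. At time $kn$ it outputs a vector $v_n$ from a finite subset of $\mathbb R^r$.

**Proposition 8.** *Let $r\le2$, $HV=0$, $H\mathcal C=\mathbb R^r$ and $HA=\Lambda H$ with $\Lambda$ invertible. Let $k$ be sufficiently large. Take any driver with period $k$, bounded semilinear set $D\subset\mathbb R^r$, radius $r_0$, and $E_0,\rho$ as above. Then there are an instance and a controller, certified at all $|x_0|\le r_0$, such that $y_n=Hx_{kn}$ satisfies*
$$y_{n+1}=\Lambda^ky_n+v_n\quad\text{whenever }y_n\in D, \tag{6}$$
*and $\varphi$ is almost surely violated on the event*
$$y_n\in E_0\text{ infinitely often}\quad\text{and}\quad\sum_{n:\,y_n\in E_0}\rho(y_n)<\infty. \tag{7}$$

*Proof.* Since $\mathcal C+\ker H=\mathbb R^N$, there is a projection $\pi$ with kernel $\mathcal C$ and $H\pi=0$. Stabilizability gives $\pi A^k\to0$. Take $k\ge\max(N+1,4)$ with $\|\pi A^k\|\le1/2$.

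For a block of inputs $\mathbf u=(u_0,\dots,u_{k-1})$, let
$$\Sigma_i\mathbf u=\sum_{j<i}A^{i-1-j}Bu_j$$
be its effect after $i$ steps. The map $\Sigma_k$ is onto $\mathcal C$. Fix a linear right inverse $\Psi$ of $\Sigma_k$, and a linear map $H^+:\mathbb R^r\to\mathcal C$ with $HH^+=I$.

*A block that marks time.* There is a block $\mathbf e$ with $\Sigma_k\mathbf e=0$ and $\Sigma_i\mathbf e\ne0$ for $0<i<k$. To see this, take $Bu\ne0$, and let $z^m+a_1z^{m-1}+\dots+a_m$ be the monic polynomial of least degree whose value at $A$ annihilates $Bu$. Then $1\le m\le N$. The inputs $u,a_1u,\dots,a_mu$ lead from 0 through $m$ non-zero states back to 0. For each $0<i<k$, some shift of this sequence within the block has non-zero effect at time $i$. A generic linear combination of the shifts gives $\mathbf e$.

*The controller.* The partition will respect $H^{-1}D$ and the driver's tests. At time $kn$, in the cell marked $\hat x$, set $\hat y=\Lambda^kH\hat x+v_n$ if $H\hat x\in D$, and $\hat y=0$ otherwise. Put
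$$b=H^+\hat y-(I-\pi)A^k\hat x\in\mathcal C.$$
The controller stores and applies the block $\Psi b+\beta\mathbf e+\boldsymbol\eta$. The scalar $\beta$ is chosen below, as is the perturbation $\boldsymbol\eta$, which satisfies $|\boldsymbol\eta|\le1$ and $H\Sigma_k\boldsymbol\eta=0$. There are finitely many blocks, so the memory is finite. If $y_n\in D$, then $Hb=v_n$, which gives (6).

*Bounds on plays.* We have $A^k\hat x+b=\pi A^k\hat x+H^+\hat y$, and $\hat y$ is bounded. By (5),
$$|\hat x_{k(n+1)}|\le\tfrac12|\hat x_{kn}|+c_1 .$$
Hence $|\hat x_{kn}|\le c_2$, and $|\hat x_{kn+i}-\beta\Sigma_i\mathbf e|\le c_3$ for $0<i<k$. The constants do not depend on $\beta$, $\boldsymbol\eta$, $\mathcal X$, $\mathcal U$ or the partition.

Let $K=[-c_2-1,c_2+1]^N$. For large $\beta$, every play is inside $K$ at multiples of $k$ and outside $K$ at all other times. Now choose $\mathcal X$ and $\mathcal U$ large, define $E$ and $P$ by (4), and fix the partition.

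*Interior inputs.* Since $r\le2$, we have $\operatorname{Im}HB+\Lambda\operatorname{Im}HB=\mathbb R^r$. Since $k\ge4$, deleting any index of a block leaves two consecutive indices, and the inputs at these two can produce any value of $H\Sigma_k$. So $\ker H\Sigma_k$ projects onto each single input. For each block, almost every $\boldsymbol\eta$ in the unit ball of this kernel therefore puts all $k$ inputs in the interiors of actions. With this choice, Prop. 6(i) shows that the controller is certified.

*The true probability.* A trace visits $E$ exactly at the times $kn$ with $y_n\in E_0$. The value $y_n$ is determined before $w_{kn-1}$ is drawn. By Prop. 6(ii) and the conditional Borel–Cantelli lemma, $P$ is almost surely visited only finitely often on the event (7). ∎

**Proposition 9.** *The plant fails on a non-empty set if it has a quiet eigenvalue with $|\lambda|>1$. It fails on a non-empty open set if it has a quiet eigenvalue $\lambda\ne\pm1$ with $0<|\lambda|\le1$, or two independent quiet eigenvectors with eigenvalues in $\{1,-1\}$.*

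*Proof.* Define $H$ from the eigenvector. In the last case, use two independent real eigenvectors as the rows of $H$. For eigenvalues of modulus at least 1, stabilizability gives $H\mathcal C=\mathbb R^r$. For $|\lambda|<1$, the invariant subspace $H\mathcal C$ is either $\mathbb R^r$ or zero, and in the second case the proof of Prop. 7 gives the claim.

We may therefore use Prop. 8, writing $\mu=\lambda^k$. It remains to give drivers whose orbits satisfy (7). All the orbits below lie in $D=[-3,3]^r$, and we take $r_0$ large.

*Contraction: $0<|\lambda|<1$.* Take $v_n=0$, $E_0=\{\operatorname{Re}y>0\}$ and $\rho=\operatorname{Re}y$. As in Prop. 7, every $y_0\in E_0$ with $|y_0|<1$ satisfies (7).

*Expansion: $|\lambda|>1$.* Choose $k$ with $|\mu|\ge10$. Take $E_0=\{\operatorname{Re}y>1\}$ and $\rho=\operatorname{Re}y-1$. Let $v_n=-\mu$ on $E_0$ and $v_n=0$ elsewhere. Choose integers $1\le g_0<g_1<\dots$ with $|\arg\mu^{g_j}|\le\pi/4$, and put
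$$z_j=1+\mu^{-g_j}+\mu^{-g_j-g_{j+1}}+\dots=1+\mu^{-g_j}z_{j+1}.$$
Then $|z_j-1|\le1/9$, so $|\arg z_j|<\pi/4$ for all $j$. It follows that $0<\rho(z_j)\le2\cdot10^{-g_j}$. The orbit of $z_j$ reaches $z_{j+1}$ in $g_j$ steps, through points of modulus at most $1/9$. So $y_0=z_0$ satisfies (7).

*Rotation: $|\lambda|=1$ and $\lambda$ is not a root of unity.* Take the wedge $E_0=\{1+a+ib\mid |b|<a/4\}$ and $\rho=a$. Let $v_n=\mu(e^{i\pi/3}-1)$ on $E_0$ and $v_n=0$ elsewhere. The quantity $h=|y|^2-1$ changes only at visits to $E_0$, where
$$h=2a+a^2+b^2\quad\text{becomes}\quad h'=a+\sqrt3\,b+a^2+b^2 .$$
Both $h'$ and $h-h'$ exceed $a/2$. If $h<1$, then $h<3a$, and so $0<h'<5h/6$.

The wedge contains an arc of every circle $|y|=\text{const}>1$, and multiplication by $\mu$ is an irrational rotation. Hence every orbit with $0<h<1$ visits $E_0$ infinitely often. Since $\rho<h$, it satisfies (7).

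*Translation: the remaining cases.* Here $r=2$, and we choose $k$ with $\Lambda^k=I$. Fix an irrational $\theta\in(0,1)$. For $a,b\in[0,1)$, the driver acts as follows.

- At $(a,b)$, it moves to $(a+2,b)$ if $0<a<b/2$. Otherwise it replaces $a$ by $a+\theta \bmod 1$.
- At $(a+2,b)$, it moves to $(a,b)$ if $0<b<a/2$. Otherwise it replaces $b$ by $b+\theta\bmod1$.

Take $E_0=\{0<2a<b<1\}$ and $\rho=a$. Every orbit from $(0,1)^2$ switches between the two squares infinitely often. Between consecutive visits to $E_0$, the value of $a$ shrinks by a factor of at least 4. So (7) holds. ∎

**A single quiet integrator.** The last construction keeps one coordinate fixed while the other searches for a smaller value. With a single eigenvector for $\pm1$, we use the noisy part of the plant instead. The *recorded extension* of a plant has additional states $p,p'\in\mathbb R^2$ with
$$p_{t+1}=w'_t,\qquad p'_{t+1}=p_t,$$
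where the $w'_t$ are i.i.d., uniform on $[0,1]^2$, and independent of $(w_t)$. The extension preserves the quiet part, stabilizability, boundedness of the density, and regularity.

**Proposition 10.** *If $1$ or $-1$ is a quiet eigenvalue, the recorded extension fails on a set of positive volume.*

**Proposition 11.** *Every plant with $A=\mathrm{diag}(0,1)$ and $V=\mathbb R\times\{0\}$ is sound.*

The proofs are in App. A and App. B. Together they show that a sound plant can become unsound when uncoupled noisy states are added.

### 4.4 Soundness and sharpness

**Theorem 1 (Soundness).** *A plant with nilpotent quiet part is sound. A plant with regular noise and no quiet eigenvalue with $0<|\lambda|\le1$ is a.e. sound.*

*Proof.* These are Prop. 3 and 5. ∎

**Theorem 2 (Sharpness).** *Consider stabilizable plants with regular noise.*

*(i) Let $\Lambda$ be a real square matrix. All such plants with quiet part similar to $\Lambda$ are sound if and only if $\Lambda$ is nilpotent. They are all a.e. sound if and only if $\Lambda$ has no eigenvalue with $0<|\lambda|\le1$.*

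*(ii) Both equivalences hold for each individual plant, provided that its quiet eigenvectors for $1$ and $-1$ do not span a space of dimension exactly one.*

*Each failure is witnessed by a formula $\mathbf{GF}E\Rightarrow\mathbf{GF}P$ and a certified controller that satisfies it with probability 0.*

*Proof.* Sufficiency is Thm. 1. Necessity in (ii) is Prop. 9. For (i), take $A=\mathrm{diag}(0,\Lambda)$, $B=I$ and uniform noise in the first coordinate. Apply Prop. 9 to this plant, or Prop. 10 to its recorded extension. ∎

**Theorem 3 (Winning set).** *A stabilizable plant with bounded noise density is set-sound if and only if it has no non-zero inert eigenvalue.*

*Proof.* Combine Prop. 4 and 7. ∎

**Example 2 (Illustrative example, part II).** In Ex. 1 the eigenvalue $1/2$ is inert. Add a second input $u'\in[-\frac12,\frac12]$, with $y_{t+1}=y_t/2+u'_t$. The plant is now set-sound, and indeed $u'=-\frac12$ reaches the goal in one step. The eigenvalue is still quiet. The controller that always applies the zero input is certified, and from outside the goal it succeeds with probability at most $y_0$.

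**Remark 2.** The counterexample of Prop. 7 defeats every strategy. Those of Prop. 9 and 10 use particular winning strategies and particular inputs, in some cases irrational ones. They show that winning the game does not certify a controller. We do not claim that a given game solver would return these controllers.

## 5. Case study

The case study of [14] is a double integrator with full-dimensional noise. It is sound by Thm. 1. Now let the disturbance be a regular scalar random force, and let the input act through a noise-free actuator:
$$p_{t+1}=p_t+v_t+\tfrac12(a_t+w_t),\qquad v_{t+1}=v_t+a_t+w_t,\qquad a_{t+1}=\lambda a_t+u_t .$$
Here $R=\{a=0\}$, so the quiet part is the scalar $\lambda$. The plant is controllable, and hence set-sound for every $\lambda$. The guarantee for controllers depends on the actuator.

| Actuator | Sound | A.e. sound |
|---|---|---|
| one-step delay, $\lambda=0$ | yes | yes |
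| stable lag, $0<\lvert\lambda\rvert<1$ | no | no |
| unstable, $\lvert\lambda\rvert>1$ | no | yes |

For the stable lag, the proof of Prop. 4 gives a repair. If the inputs are interior to their actions, adding a sufficiently small uniform dither makes a certified controller win almost surely from every certified state.

## 6. Conclusion and future work

We determined which quiet parts guarantee that the game of [14] correctly certifies finite-memory controllers. Full-dimensional noise can be replaced by noise that excites all non-zero modes. For regular noise, the strictly unstable modes may also be left unexcited, at the cost of a null set of initial states. Neither condition on the quiet part can be weakened.

For an individual plant with a one-dimensional space of quiet eigenvectors for $\pm1$, our classification is incomplete. Prop. 10 and 11 show that the answer can then depend on the noisy part. We also do not know whether Prop. 5 needs regularity. Finally, we studied only the states that the game declares winning, and not those it declares losing.

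## References

[1] P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. *LMCS* 3(4), 2007.

[2] N. Bertrand, P. Bouyer, T. Brihaye, P. Carlier. When are stochastic transition systems tameable? arXiv:1703.04806.

[3] N. Bertrand, P. Bouyer, T. Brihaye, Q. Menet, C. Baier, M. Größer, M. Jurdziński. Stochastic timed automata. *LMCS* 10(4), 2014.

[4] M. Boshernitzan, I. Kornfeld. Interval translation mappings. *Ergodic Theory Dynam. Systems* 15:821–832, 1995.

[5] P. Bouyer, T. Brihaye, M. Randour, C. Rivière, P. Vandenhove. Decisiveness of stochastic systems and its application to hybrid models. arXiv:2001.04347.

[6] H. Bruin, S. Troubetzkoy. The Gauss map on a class of interval translation mappings. *Israel J. Math.* 137:125–148, 2003.

[7] K. Chatterjee, T. A. Henzinger. A survey of stochastic ω-regular games. *JCSS* 78:394–413, 2012.

[8] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

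[9] A. Lasota, J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS* 186:481–488, 1973.

[10] R. Majumdar, K. Mallik, A.-K. Schmuck, S. Soudjani. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834.

[11] R. Majumdar, K. Mallik, S. Soudjani. Symbolic controller synthesis for Büchi specifications on stochastic systems. *Proc. HSCC*, 2020.

[12] M. Nazeri, A. Abate, A.-K. Schmuck, S. Soudjani. Topological fairness in continuous-state systems. arXiv:2611.31150.

[13] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.* 8:477–493, 1957.

[14] M. Svoreňová, J. Křetínský, M. Chmelík, K. Chatterjee, I. Černá, C. Belta. Temporal logic control for stochastic linear systems using abstraction refinement of probabilistic games. arXiv:1410.5387.

[15] M. Tsujii. Absolutely continuous invariant measures for expanding piecewise linear maps. *Invent. Math.* 143:349–373, 2001.

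## Appendix A. Proof of Proposition 10

We apply Prop. 8 to the recorded extension, with $r=1$ and $k$ even. Then $y_{n+1}=y_n+v_n$.

**A self-similar map.** Let $\alpha\in(0.31,0.312)$ satisfy $\alpha^3-\alpha^2-3\alpha+1=0$. Up to reflection, the following map of $(0,1]$ is the example of [4]; see also [6]:
$$T(y)=\begin{cases}y+1-\alpha^2,&0<y\le\alpha^2,\\ y-\alpha^2,&\alpha^2<y\le\alpha,\\ y-\alpha,&\alpha<y\le1.\end{cases}$$
Using $1-\alpha^2-3\alpha=-\alpha^3$, its first-return map to $(0,\alpha]$ is $y+\alpha-\alpha^3$ on $(0,\alpha^3]$, is $y-\alpha^3$ on $(\alpha^3,\alpha^2]$, and is $y-\alpha^2$ on $(\alpha^2,\alpha]$. This equals $\alpha T(y/\alpha)$. By induction, the first-return map to $(0,\alpha^m]$ is $\alpha^mT(y/\alpha^m)$.

Put $I_{yes}=(0.7,0.9)$, $I_{no}=(0.27,0.75)$ and $I^*=[0.75,0.85]$. We need two facts.

(a) *Each orbit visits each interval $\alpha^mI_{yes}$ at most once.* The image of $T$ misses $(1-\alpha,1-\alpha^2]\supset I_{yes}$. So only the first point of the orbit in $(0,\alpha^m]$ can lie in $\alpha^mI_{yes}$.

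(b) *Almost every orbit visits $\alpha^mI^*$ for infinitely many $m$.* Write the first point of the orbit in $(0,\alpha^m]$ as $\alpha^mz_m$. The map $T$ subtracts $\alpha$ until the orbit enters $(0,\alpha]$, so $z_{m+1}=z_m/\alpha\bmod1$. By Rényi's theorem [13], this map has an ergodic invariant probability measure equivalent to Lebesgue measure. Hence $z_m\in I^*$ infinitely often for almost every $z_0$.

**Testing with noise.** The driver keeps $y\in(0,0.9)$ fixed, by outputting zero, while it runs the following test. Write $p_t=(l_t,r_t)$. A test starts at a multiple $t_0$ of $k$, and requires
$$l_{t_0}<y<r_{t_0},\qquad \alpha l_t<l_{t-1}\ \text{ and }\ r_{t-1}<\alpha r_t\quad(t>t_0).$$
It aborts at the first violation. Otherwise it answers *yes* or *no* as soon as $[l_t,r_t]$ lies in $I_{yes}$ or in $I_{no}$, preferring *yes*. These conditions are linear in the current state, because $Hx_{t_0}=y$ and $p'_t=p_{t-1}$.

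While the test runs, $l_t<y/\alpha^{t-t_0}<r_t$. So it ends in a time bounded in terms of $y$. The answer *yes* implies $y\in\alpha^mI_{yes}$ for some $m\ge0$, and likewise for *no*. Since $0.85\alpha<0.27$, a point of $\alpha^mI^*$ never receives the answer *no*.

Since $0.27<0.9\alpha$, the intervals $\alpha^m(I_{yes}\cup I_{no})$ cover $(0,0.9)$. Sufficiently narrow intervals $[l_t,r_t]$ around the points $y/\alpha^{t-t_0}$, widening as the test requires, therefore produce an answer. This has positive probability. After an abort, the driver restarts at the next multiple of $k$ with fresh noise. So it almost surely obtains an answer. For $y\ge0.9$ it takes the answer *no* without testing.

**The driver.** After *no*, the driver moves $y$ to $T(y)$. After *yes*, it moves $y$ to $y+2$ and, one block later, to $T(y)$. It then starts testing again. Take $D=[0,3]$, $E_0=(2,3]$ and $\rho(y)=y-2$.

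By (a), the sum in (7) is at most $\sum_m\alpha^m$. By (b), for almost every $y_0\in(0,1]$, there are almost surely infinitely many answers *yes*. So (7) holds, and Prop. 8 completes the proof. ∎

## Appendix B. Proof of Proposition 11

By Prop. 1, it suffices to prove that traces are almost surely fair. Call $\sigma_t=(q_t,i_t)$ the *mode*, and let $z_t$ be the second coordinate of $x_{t+1}$. The first column of $A$ is zero, so the probability of the next mode $\sigma'$ is a function $p_{\sigma_t\sigma'}(z_t)$. Moreover, $z_{t+1}=z_t+b(\sigma_{t+1})$, where $b(\sigma)$ is the second coordinate of $B\kappa(\sigma)$.

The horizontal sections of the cells have piecewise affine endpoints. Hence there is a finite set $F\subset\mathbb R$ such that, on each component of $\mathbb R\setminus F$, each $p_{\sigma\sigma'}$ is continuous and either positive or identically zero. We include in $F$ the extreme values of the second coordinate on $\mathcal X$.

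Almost surely, the trace stays in $\mathcal X$ and takes only transitions of positive probability. By the conditional Borel–Cantelli lemma, it also almost surely has the following property.

$(*)$ Let $I$ be a point of $F$, or a compact interval with rational endpoints that misses $F$. If $(\sigma_t,z_t)\in\{\sigma\}\times I$ infinitely often and $p_{\sigma\sigma'}>0$ on $I$, then $\sigma'$ follows at infinitely many of these times.

Fix such a trace. Let $\Omega_\sigma$ be the closed set of subsequential limits of $z_t$ along the times with $\sigma_t=\sigma$. Suppose the trace is unfair. By $(*)$, some component of $\mathbb R\setminus F$ is visited infinitely often in a mode $\sigma^*$ but misses $\Omega_{\sigma^*}$. These visits accumulate at an endpoint $a^*$. By symmetry, assume it is the left one.

Call $(\sigma,a)$ an *edge* if every interval $(a,a+\varepsilon)$ is visited infinitely often in mode $\sigma$, and some interval $(a,a+\gamma)$ with $\gamma>0$ misses $\Omega_\sigma\cup F$. The largest such interval is the *gap* of the edge. Thus $(\sigma^*,a^*)$ is an edge.

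For a fixed mode, the gaps are distinct components of $\mathbb R\setminus(\Omega_\sigma\cup F)$ within a bounded interval. In particular, only finitely many gaps end at a point of $F$. Let $\gamma_0$ be the least length among these gaps and the gap of $(\sigma^*,a^*)$. The set $\mathcal E$ of edges with gap length at least $\gamma_0$ is finite.

We show that $\mathcal E$ is closed under predecessors. Let $(\sigma',a')\in\mathcal E$. Suppose that, for every $\varepsilon>0$, infinitely many transitions from mode $\sigma$ to mode $\sigma'$ arrive in $(a',a'+\varepsilon)$. Put $a=a'-b(\sigma')$, and let $e$ be the first point of $F$ to the right of $a$. Then $p_{\sigma\sigma'}>0$ on $(a,e)$. By $(*)$, translation by $b(\sigma')$ maps $\Omega_\sigma\cap(a,e)$ into $\Omega_{\sigma'}$. So $\Omega_\sigma$ misses $(a,\min(e,a+\gamma_0))$. Hence $(\sigma,a)$ is an edge whose gap either ends at $e$ or has length at least $\gamma_0$. In both cases it belongs to $\mathcal E$.

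There are finitely many modes and $\mathcal E$ is finite. So there are $\varepsilon>0$ and $t_0$ such that, for $t\ge t_0$ and $0<\xi<\varepsilon$,
$$(\sigma_{t+1},z_{t+1}-\xi)\in\mathcal E\quad\Longrightarrow\quad(\sigma_t,z_t-\xi)\in\mathcal E .$$
Descending to time $t_0$, every such offset $\xi$ belongs to the finite set $\{z_{t_0}-a\mid(\sigma_{t_0},a)\in\mathcal E\}$. But the edge $(\sigma^*,a^*)$ supplies arbitrarily small positive offsets at arbitrarily late times. This contradiction proves fairness. ∎
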